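\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\first}{\operatorname{min}_{\prec}}

\begin{document}
\title{Worst-Case Instability of the Chains of Command in Arrow's Theorem with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a set of at least three alternatives, and allow ties. Mossel and Tamuz showed that the transitive social welfare functions satisfying Independence of Irrelevant Alternatives (IIA) are exactly certain hierarchies, the clerical-dictatorial functions. We show that this characterization has no distribution-free quantitative version that is uniform in the number $N$ of voters. For every $\alpha<1$ and all large $N$ we construct a lottery over neutral, strongly Paretian IIA rules that is intransitive with probability at most $N^{-\alpha}$ at \emph{every} profile. Yet under a fixed distribution of profiles, with correlated voters, its expected distance from the clerical-dictatorial functions is at least a constant $\delta(\alpha)>0$. For $\alpha<1/2$, lotteries with this bound on intransitivity can produce arbitrarily prescribed strict rankings, each with probability $1-o(1)$, at a suitable set of $\exp(N^{\Omega(1)})$ profiles.

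The instability lies below the top of the hierarchy: under the Weak Pareto Principle, the existence of a dictator is stable with an absolute constant. For strongly Paretian lotteries we also determine the cost of recovering the whole hierarchy. The largest possible ratio of distance to worst-case probability of intransitivity is $N^2$, up to a factor $O(\log^3N)$.
\end{abstract}

\section{Introduction}

\subsection{Dictators and Chains of Command}
By Arrow's theorem~\cite{Arrow}, a transitive social welfare function on three or more alternatives that satisfies IIA and the Weak Pareto Principle has a dictator. Wilson~\cite{Wilson} extended the theorem to functions that need not be Paretian. Neither result says how to rank two alternatives between which the dictator is indifferent.

Mossel and Tamuz~\cite{MT} gave the complete answer. The transitive IIA functions are the \emph{clerical-dictatorial} ones. In such a function each pair of alternatives, apart from some disjoint exceptional pairs, is submitted to a \emph{chain of command}. This is a fixed list of voters, and the first of them who is not indifferent determines the outcome. Mossel and Tamuz suggested that their characterization should lead to quantitative theorems for non-strict preferences, in which a function that is rarely intransitive is shown to be close to one that is never intransitive. We ask how strong such a theorem can be.

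\subsection{What if a Paradox Is Unlikely at Every Profile?}
Quantitative Arrow theorems usually assume that voters are independent. To dispense with assumptions on the voters, one moves the randomness into the rule. Society draws an IIA rule by lottery, and we require that at each fixed profile the outcome be intransitive with probability at most $\eps$. We call the least such $\eps$ the \emph{defect} of the lottery. A small defect means that paradoxes are rare under all distributions of profiles at once.

Must a lottery with small defect be close, at every profile, to a lottery over clerical-dictatorial functions? The first step of the characterization does survive. Under the Weak Pareto Principle there is a random dictator, each of whose strict preferences is followed except with probability $O(\eps)$, whatever the number of voters. One might expect to set this voter aside and continue down the chain. We show that the errors in any such argument must grow with the size of the electorate.

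\subsection{Earlier Quantitative Theorems}
Kalai~\cite{Kalai} proved the first quantitative Arrow theorem, for balanced rules and uniformly random strict preferences. Mossel~\cite{Mossel} removed the balance assumption, and Keller~\cite{Keller} found the optimal exponent. For non-strict preferences, a theorem of Alekseev and Filmus~\cite[Theorem 1.10]{AF} applies when the voters are independent with a fixed common distribution of full support. In all these theorems the bounds are independent of the number of voters. Our results do not conflict with them, since we measure distance under distributions with correlated voters.

Two other works are close to ours in method. Farah~\cite{Farah} proved a dimension-free stability theorem for approximate homomorphisms of Boolean algebras. The stability of the dictator is essentially that theorem combined with the classical argument about decisive coalitions, and we claim no novelty for its proof. Chen, Fei and Patel~\cite{CFP} proved that distribution-free testing of decision lists on $N$ variables takes $\tilde\Omega(\sqrt N)$ queries. Our first construction shares with theirs the idea of hiding short cycles inside a linear order. In their setting the distribution is unknown to the tester and is chosen together with the function. Here one known distribution has to serve for the whole lottery.

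\subsection{Failure of Stability}
We prove three lower bounds, for any fixed number $m\ge3$ of alternatives. All three use neutral, strongly Paretian rules.
\begin{enumerate}
\item For every $\alpha<1$, a lottery with defect $N^{-\alpha}$ can stay at constant distance from the clerical-dictatorial functions (Theorem~\ref{thm:main}).
\item The distance can exceed the defect by a factor of order $N^2/\log^3N$. Among strongly Paretian lotteries it never exceeds it by more than $O(N^2)$ (Theorem~\ref{thm:ratio}).
\item For $\alpha<1/2$, the failure cannot be repaired by adding a few exceptional functions to the characterization. Even a family of $\exp(\exp(N^{\gamma}))$ functions is too small, for a suitable $\gamma>0$ (Theorem~\ref{thm:shatter} and Corollary~\ref{cor:far}).
\end{enumerate}
Two matters remain open. Our upper bound on the distance assumes the Strong Pareto Principle. Also, the example with ratio $N^2/\log^3 N$ has small distance, so we do not determine the critical $\alpha$ beyond which defect $N^{-\alpha}$ forces the distance to vanish. For strongly Paretian lotteries we show that it lies between $1$ and $2$.

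\subsubsection{Auditing an Organization}
The first bound can be read without lotteries. An auditor knows the distribution $\nu$ of preferences in an organization that decides each pair of alternatives separately. She wants to certify that the organization behaves like a hierarchy on most profiles drawn from $\nu$. She may design any distribution $\mu$ of test profiles, and she looks for intransitive outcomes. For our $\nu$, whatever $\mu$ she chooses, some deterministic rule at constant distance from every hierarchy fails a test with probability only $O(N^{-\alpha})$. In contrast, for a weakly Paretian rule and three alternatives, the proof of Theorem~\ref{thm:dictator} lets her check for a dictator with no loss depending on $N$.

\section{Definitions}
We use the following notation.
\begin{itemize}
\item $S$ is a set of $m\ge3$ alternatives, and $V=[N]=\{1,\dots,N\}$ is the set of voters. Throughout, $m$ is fixed.
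\item A \emph{profile} $\R=(R_1,\dots,R_N)$ gives each voter a complete transitive relation on $S$. A \emph{strict ranking} is such a relation without ties. A voter who ties all alternatives \emph{abstains}.
\item The \emph{pattern} of $\R$ on an ordered pair $(x,y)$ is the vector $u\in\{+,0,-\}^V$ whose $i$th entry records whether $x>_{R_i}y$, $x=_{R_i}y$ or $x<_{R_i}y$. Its \emph{support} is $\{i:u_i\ne0\}$.
\item For a linear order $\prec$ on $V$, $\first A$ is the first member of $A\subseteq V$. The \emph{least} member of $A$ refers to the numerical order.
\end{itemize}

\begin{definition}
A {\bf rule} $f$ is a family of functions $f_{xy}:\{+,0,-\}^V\to\{+,0,-\}$, for distinct $x,y\in S$, with $f_{yx}(-u)=-f_{xy}(u)$. Its outcome $f(\R)$ is the complete relation obtained by applying each $f_{xy}$ to the pattern of $\R$ on $(x,y)$. We write $\T$ for the set of rules whose outcome is always transitive.
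\end{definition}
Thus every rule satisfies IIA. A rule is \emph{neutral} if $f_{xy}$ does not depend on $(x,y)$. It is \emph{weakly Paretian} if it follows every unanimous strict preference. It is \emph{strongly Paretian} if, whenever all voters weakly prefer $x$ to $y$, the outcome does too, and does so strictly if some voter does.

A \emph{lottery} $F$ is a random rule. We call it neutral or Paretian if all its realizations are.

\begin{definition}
The {\bf defect} of a lottery $F$ is
\[
\eps(F)=\max_{\R}\ \Pr[F(\R)\text{ is not transitive}].
\]
For a distribution $\nu$ on profiles let $d_\nu(f)=\min_{g\in\T}\Pr_{\R\sim\nu}[f(\R)\ne g(\R)]$. The {\bf distance} of $F$ from $\T$ is
\[
\Delta(F)=\max_\nu\ \E\, d_\nu(F).
\]
\end{definition}
If $F$ can be coupled with a lottery $G$ over $\T$ so that $\Pr[F(\R)\ne G(\R)]\le\delta$ for every $\R$, then $\Delta(F)\le\delta$. Our upper bound produces such a coupling, and our lower bounds produce a distribution $\nu$.

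In all our examples, each pair is delegated to one of the voters who care about it.

\begin{definition}
A {\bf choice function} $c$ selects a member $c(A)$ of every nonempty $A\subseteq V$. The rule $f^c$ is given by $f^c_{xy}(u)=u_{c(A)}$, where $A$ is the support of $u$, and $f^c_{xy}(0)=0$. If $c(A)=\first A$ for a linear order $\prec$, then $f^c$ is a {\bf serial dictatorship}.
\end{definition}
Every $f^c$ is neutral and strongly Paretian. Serial dictatorships rank alternatives lexicographically, and so belong to $\T$. The next definition measures the failure of the usual contraction axiom for choice.

\begin{definition}
For $\emptyset\ne B\subseteq A$, we say that $c$ {\bf violates} $(A,B)$ if $c(A)\in B$ and $c(B)\ne c(A)$. For a random choice function, let
\[
\eta(c)=\max_{\emptyset\ne B\subseteq A\subseteq V}\Pr[c\text{ violates }(A,B)].
\]
\end{definition}

\section{Our Theorems}
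We use the following direction of the characterization in~\cite{MT}.

\begin{theorem}[Mossel and Tamuz]\label{thm:MT}
For every $g\in\T$ there is a fixed weak order on $S$, the cleric, whose strict preferences $g$ always follows. On each indifference class of the cleric with at least three alternatives, one of the following holds.
\begin{enumerate}
\item The rule $g$ always ties all the alternatives of the class.
\item There is a voter whose strict preferences are always followed, or always reversed. The pairs on which this voter is indifferent are decided by a transitive rule of the remaining voters on the class.
\end{enumerate}
\end{theorem}

\begin{example}
Let $c(\{1,2\})=1$, $c(\{2,3\})=2$ and $c(\{1,3\})=3$. No linear order makes these three choices. But the cycle is easy to expose: whoever is chosen from $\{1,2,3\}$, one of the three subsets yields a violation. To have small defect, a lottery must hide its cycles so that no fixed set of voters is likely to expose one.
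\end{example}

Our main theorem says that this can be done.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there is $\delta>0$ such that, for all large $N$, some neutral, strongly Paretian lottery $F$ satisfies
\[
\eps(F)\le N^{-\alpha}\qquad\text{and}\qquad\Delta(F)\ge\delta.
\]
\end{theorem}

To deduce the statement about the auditor, let $\nu$ attain $\Delta(F)$. The event $d_\nu(F)\ge\delta/2$ has probability at least $\delta/2$. So for any $\mu$, some realization in this event is intransitive with $\mu$-probability at most $2N^{-\alpha}/\delta$.

Arrow's own conclusion behaves differently.

\begin{theorem}\label{thm:dictator}
There is an absolute constant $C$ with the following property. For every weakly Paretian lottery $F$ there is a voter $d$, determined by the realization of $F$, such that for all $\R$ and all $x,y$,
\[
\Pr[x>_{R_d}y\ \text{ and }\ x\le_{F(\R)}y]\le C\eps(F).
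\]
\end{theorem}

Passing from the dictator to the whole chain costs a quadratic factor.

\begin{theorem}\label{thm:ratio}
\begin{enumerate}
\item[(a)] Every strongly Paretian lottery $F$ can be coupled with a random serial dictatorship $G$ so that $\Pr[F(\R)\ne G(\R)]=O(m^2N^2\eps(F))$ for every $\R$, with an absolute implied constant. Hence $\Delta(F)=O(m^2N^2\eps(F))$.
\item[(b)] For all large $N$, some neutral, strongly Paretian lottery has $\Delta(F)\ge 1/(4N^2)$ and $\eps(F)=O(m^3N^{-4}\log^3N)$.
\end{enumerate}
\end{theorem}

We first reduce the lower bounds to statements about choice functions, and then prove the three theorems in order. Section~\ref{sec:number} treats the range $\alpha<1/2$.

\subsection{From Choice Functions to Rules}
A \emph{chain} is a possibly empty list of distinct voters, each with a sign, together with a default value in $\{+,0,-\}$. On a pattern $u$ it finds the first listed voter $i$ with $u_i\neq0$, and returns $u_i$ multiplied by the sign of $i$. If there is no such voter it returns the default.

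\begin{lemma}\label{lem:chains}
For every $g\in\T$ there is a collection of disjoint pairs of alternatives, called free pairs, such that $g_{xy}$ is given by a chain whenever $\{x,y\}$ is not free.
\end{lemma}
\begin{proof}
We induct on the number of voters. With no voters, $g$ is constant and empty chains suffice. Otherwise apply Theorem~\ref{thm:MT}. Declare the classes of size two to be free. Pairs that lie across two classes, or inside a class of the first kind, have empty chains. In a class of the second kind, apply the inductive hypothesis to the rule of the remaining voters. Keep its free pairs, and put the distinguished voter, with the appropriate sign, at the head of each of its chains.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $c$ be a random choice function and let $F=f^c$.
\begin{enumerate}
\item[(a)] $\eps(F)\le m^3\eta(c)$.
\item[(b)] For every distribution $\lambda$ on nonempty sets of voters,
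\[
\Delta(F)\ge\frac12\,\E\Big[\min_{\prec}\ \Pr_{A\sim\lambda}[c(A)\ne\first A]\Big],
\]
where the outer minimum is over all linear orders on $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a profile and three alternatives. Let $A$ be the set of voters who do not tie all three. If $A$ is empty then the outcome ties all three. Otherwise, the patterns on the three pairs have supports inside $A$. Except with probability $3\eta(c)$, there is no violation of $(A,B)$ for any nonempty $B$ among these supports. In that case the outcome follows every strict preference of $c(A)$ on the triple. This voter puts one alternative strictly above the other two, or strictly below them. The outcome does the same, and so it is transitive on the triple. Sum over all triples.

(b) Define $\nu$ as follows. Draw $A\sim\lambda$, give its members independent uniformly random strict rankings, and let the others abstain. Then $f^c(\R)=R_{c(A)}$.

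Fix a realization of $c$ and any $g\in\T$. Since $m\ge3$, some pair $\{x,y\}$ is not free. Let $\prec$ list the voters of its chain, in order, followed by all other voters. Suppose that $c(A)\ne\first A$. Given $A$, the verdict of $g$ on $\{x,y\}$ is then either constant or determined by a voter other than $c(A)$. It therefore differs from the preference of $c(A)$ with probability at least $1/2$.
\end{proof}

\subsection{Small Defect $\not\Rightarrow$ Nearly Clerical-Dictatorial}
We prove Theorem~\ref{thm:main}. The construction plants many cycles, called rings, among the voters. Neighbors on a ring are strongly correlated, so that a fixed family of small committees feels the effect of the rings. Distant members of a ring are independent, so that a small set rarely contains enough of a ring to expose it. Large sets are decided by randomly marked voters, who outrank all the rings.

\paragraph{Rings and committees.}
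Fix $k\ge2$ with $1-1/k>\alpha$. Let $\ell=3k$, and let $q$ be the largest integer with $\ell q^k\le N$. Identify $\ell q^k$ of the voters with the pairs $(i,w)$, where $i\in\mathbb Z_\ell$ is a \emph{position} and $w\in[q]^k$ is a word. The \emph{ring} of a cyclic word $a\in[q]^{\mathbb Z_\ell}$ consists of the $\ell$ voters
\[
v_i(a)=(i,\ a_ia_{i+1}\cdots a_{i+k-1}),\qquad i\in\mathbb Z_\ell.
\]
For $i\in\mathbb Z_\ell$ and $w\in[q]^{k-1}$ define the \emph{committee}
\[
K(i,w)=\{(i,sw):s\in[q]\}\ \cup\ \{(i+1,ws):s\in[q]\}.
\]
There are $\ell q^{k-1}$ committees, each of size $2q$. The ring of $a$ meets $K(i,w)$ exactly when $w=a_{i+1}\cdots a_{i+k-1}$, and the intersection is then $\{v_i(a),v_{i+1}(a)\}$. So each ring meets exactly $\ell$ committees, one for each $i$.

Call $i\in I\subseteq\mathbb Z_\ell$ the \emph{leader} of $I$ if $I\subseteq\{i,i+1,\dots,i+k-1\}$. Since $\ell>2k-2$, a set has at most one leader.

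\begin{lemma}\label{lem:leader}
A nonempty $I\subseteq\mathbb Z_\ell$ without a leader contains two positions at cyclic distance at least $k$.
\end{lemma}
\begin{proof}
Suppose that all distances in $I$ are at most $k-1$. Rotate so that $0\in I$, and represent $I$ by integers in $[-(k-1),k-1]$. Let $i$ and $j$ be the smallest and largest of these. Their cyclic distance is $\min(j-i,\ \ell-(j-i))$, and $\ell-(j-i)\ge k+2$. Hence $j-i\le k-1$, and $i$ is a leader.
\end{proof}

\paragraph{The choice function.}
Let
\[
Q=\Big\lfloor\frac{q^{k-1}}{4\ell}\Big\rfloor,\qquad p=\frac1{8\ell q}.
\]
Draw independent uniform cyclic words $a^1,\dots,a^Q$, and call the ring of $a^r$ ring number $r$. Independently, \emph{mark} each voter of $V$ with probability $p$. Define $c(A)$ by the first clause that applies.
\begin{enumerate}
\item If $A$ has a marked member, choose the least one.
\item If $A$ meets one of the $Q$ rings, let $r$ be the number of the first such ring, and let $I(A)=\{i:v_i(a^r)\in A\}$. If $I(A)$ has a leader $i$, choose $v_i(a^r)$. If it has none, choose the least member of $A$.
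\item Choose the least member of $A$.
\end{enumerate}

\begin{lemma}\label{lem:ringeta}
$\eta(c)\le16\ell\,q^{1-k}$.
\end{lemma}
\begin{proof}
Fix $B\subseteq A$ and suppose that $c(A)\in B$. If clause 1 or clause 3 applies to $A$, then the same clause applies to $B$ and makes the same choice. Suppose that clause 2 applies to $A$, with ring $r$ and leader $i$. Then $B$ has no marked member, meets no earlier ring, and contains $v_i(a^r)$. So $i\in I(B)\subseteq I(A)$ is the leader of $I(B)$, and again $c(B)=c(A)$.

By Lemma~\ref{lem:leader}, a violation therefore requires two independent events. The first is that $A$ has no marked member, which has probability at most $e^{-p|A|}$. The second is that $v_i(a^r),v_j(a^r)\in A$ for some $r$ and some $i,j$ at cyclic distance at least $k$. These two voters depend on disjoint sets of letters, so they are independent, and each is uniform among the $q^k$ voters at its position. If $A$ has $n_i$ members at position $i$, the second event has probability at most
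\[
Q\sum_{i,j}\frac{n_in_j}{q^{2k}}\le\frac{Q|A|^2}{q^{2k}}.
\]
Since $s^2e^{-ps}\le p^{-2}$ for all $s\ge0$, the probability of a violation is at most $Qp^{-2}q^{-2k}\le16\ell q^{1-k}$.
\end{proof}

\begin{lemma}\label{lem:ringfar}
Let $\lambda$ be uniform on the committees. For large $N$,
\[
\E\Big[\min_\prec\Pr_{A\sim\lambda}[c(A)\ne\first A]\Big]\ge\frac1{16\ell^2}.
\]
\end{lemma}
\begin{proof}
Call ring $r$ \emph{clean} if none of its $\ell$ committees has a marked member or meets a ring with another number. A random ring meets a given committee with probability $q^{1-k}$. So ring $r$ fails to be clean with probability at most
\[
\ell\cdot2qp+\ell\cdot Qq^{1-k}\le\tfrac14+\tfrac14.
\]
If it is clean, then from its $i$th committee $c$ chooses $v_i(a^r)$, although $v_{i+1}(a^r)$ is also a member. Every linear order has $v_{i+1}(a^r)\prec v_i(a^r)$ for some $i$. Thus every linear order disagrees with $c$ on at least one committee of each clean ring. Different clean rings share no committee, and the expected number of clean rings is at least $Q/2$. The expectation in the lemma is therefore at least $Q/(2\ell q^{k-1})$. Finally, $Q\ge q^{k-1}/(8\ell)$ for large $N$.
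\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F=f^c$. By Lemmas~\ref{lem:reduce} and~\ref{lem:ringeta}, $\eps(F)\le16m^3\ell q^{1-k}=O(N^{-(1-1/k)})$, which is at most $N^{-\alpha}$ for large $N$. By Lemmas~\ref{lem:reduce} and~\ref{lem:ringfar}, $\Delta(F)\ge1/(32\ell^2)$.
\end{proof}

\subsection{Small Defect and Weak Pareto $\Rightarrow$ Nearly Dictatorial}
For $D,K\subseteq V$ let $\chi_D(K)=|D\cap K|\bmod2$. We use the soundness of the linearity test of Blum, Luby and Rubinfeld~\cite{BLR}, in the form proved in~\cite{BCHKS}: for every $h:2^V\to\{0,1\}$ there is a set $D$ such that
\begin{equation}\label{eq:blr}
\Pr_K[h(K)\ne\chi_D(K)]\le\Pr_{K,L}[h(K\triangle L)\ne h(K)\oplus h(L)],
\end{equation}
where $K$ and $L$ are independent uniform subsets of $V$.

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
Write $\eps=\eps(F)$. We say that a statement holds \emph{almost always} if, for each fixed value of its parameters, it fails with probability $O(\eps)$, with an absolute constant. Let $u^K$ be the pattern that is $+$ on $K$ and $-$ elsewhere. Set $h_{xy}(K)=0$ if $F_{xy}(u^K)=-$, and $h_{xy}(K)=1$ otherwise.

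\emph{Step 1: decisive coalitions.} We claim that for any ordered pairs $(x,y)$ and $(x',y')$, and any pattern $u$ that is $+$ on $K$, almost always
\begin{equation}\label{eq:spread}
h_{xy}(K)=1\ \Longrightarrow\ F_{x'y'}(u)=+.
\end{equation}
Let $z\notin\{x,y\}$. Consider a profile in which the members of $K$ rank $x>y>z$, while the others put $y$ above both $x$ and $z$ and compare $(x,z)$ according to $u$. The outcome has $y>z$ by the Weak Pareto Principle, and has $x\ge y$ if $h_{xy}(K)=1$. If it is transitive, it then has $x>z$. This proves~\eqref{eq:spread} for $(x',y')=(x,z)$. For $(x',y')=(z,y)$, argue in the same way with $K$ ranking $z>x>y$, and the others putting $x$ below $z$ and $y$ and comparing $(z,y)$ according to $u$. Any ordered pair can be reached from $(x,y)$ by one, two or three such replacements. Using $u^K$ at the intermediate steps proves the claim.

\emph{Step 2: additivity.} Fix distinct $x,y,z$ and let $h=h_{xy}$. Then $h(\emptyset)=0$ and $h(V)=1$. We claim that for a partition of $V$ into possibly empty sets $K,L,J$, almost always
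\begin{equation}\label{eq:partition}
h(K)+h(L)+h(J)=1.
\end{equation}
The pattern $-u^K$ is $+$ on $L$. So by~\eqref{eq:spread}, almost always $h(L)=1$ implies $F_{yx}(-u^K)=+$, that is, $h(K)=0$. By symmetry, the sum is almost always at most one. Now let $K$ rank $x>y>z$, let $L$ rank $y>z>x$, and let $J$ rank $z>x>y$. If $h_{xz}(K)=h_{yx}(L)=h_{zy}(J)=0$, the outcome has the cycle $z>x>y>z$. So almost always one of these three values is $1$, and by~\eqref{eq:spread} the sum is almost always at least one.

Comparing~\eqref{eq:partition} for $(K,L,J)$ and for $(K\cup L,\emptyset,J)$ shows that almost always $h(K\cup L)=h(K)+h(L)$ when $K$ and $L$ are disjoint. Two arbitrary sets $K,L$ generate an algebra of at most $16$ sets. Almost always $h$ is additive on this algebra, and is thus the indicator of containing one particular atom. Hence almost always
\begin{equation}\label{eq:hom}
h(K\triangle L)=h(K)\oplus h(L)\qquad\text{and}\qquad h(K\cap L)=h(K)h(L).
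\end{equation}

\emph{Step 3: finding the dictator.} For each realization choose $D$ as in~\eqref{eq:blr}. By~\eqref{eq:hom}, for uniform $L$ independent of $F$ we have $\Pr[h(L)\ne\chi_D(L)]=O(\eps)$. For fixed $K$ the set $K\triangle L$ is also uniform. So, except with probability $O(\eps)$,
\begin{equation}\label{eq:correct}
h(K)=h(L)\oplus h(K\triangle L)=\chi_D(L)\oplus\chi_D(K\triangle L)=\chi_D(K).
\end{equation}
Taking $K=V$ gives $\Pr[D=\emptyset]=O(\eps)$. If $|D|\ge2$, then
\[
\chi_D(K\cap L)\oplus\chi_D(K)\chi_D(L)=\sum_{i,j\in D,\ i\ne j}1_K(i)1_L(j)\pmod2
\]
is a nonzero bilinear form, and so equals $1$ for at least a quarter of all pairs $(K,L)$. By~\eqref{eq:hom} and~\eqref{eq:correct} it almost always equals $0$. Hence $\Pr[|D|\ge2]=O(\eps)$.

Let $d$ be the member of $D$ when $|D|=1$, and let $d=1$ otherwise. Given a profile and any pair $(x',y')$, let $K$ be the set of voters who strictly prefer $x'$. By~\eqref{eq:correct}, almost always $d\in K$ implies $h(K)=1$. The theorem now follows from~\eqref{eq:spread}.
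\end{proof}

\subsection{The Strongly Paretian Model}
Below the dictator one cannot simply recurse. The set of remaining voters depends on the realization, while the defect controls only profiles fixed in advance. The next lemma uses a fixed list of $3N^2$ comparisons instead.

\begin{lemma}\label{lem:order}
For every random choice function $c$ there is a linear order $\prec$, determined by $c$, such that $\Pr[c(A)\ne\first A]\le3N^2\eta(c)$ for every nonempty $A$.
\end{lemma}
\begin{proof}
For $i\ne j$ write $i\to j$ if $c(\{i,j\})=i$. Let $\prec$ list the voters by decreasing out-degree in this tournament, breaking ties numerically. Fix $A$. Except with probability $3N^2\eta(c)$, none of
\[
(A\cup\{i,j\},\,A),\qquad(A\cup\{i,j\},\,A\cup\{i\}),\qquad(A\cup\{i,j\},\,\{i,j\})
\]
is violated, for any $(i,j)\in V^2$. Assume this, and let $w=c(A)$. The third family shows that $w\to j$ for all $j\in A\setminus\{w\}$. Since $w\in A$, that family also includes $(A\cup\{i\},\{w,i\})$ for every $i\in V$.

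We claim that there is no cycle $w\to j\to i\to w$. Suppose there is, and let $e=c(A\cup\{i,j\})$.
\begin{itemize}
\item If $e\in A$, then $e=w$. So $c(A\cup\{i\})=w$, and hence $w\to i$.
\item If $e=j$, then $c(A\cup\{j\})=j$, and hence $j\to w$.
\item If $e=i$, then $i\to j$.
\end{itemize}
Each case is a contradiction. Consequently, if $w\to j$ then every out-neighbor of $j$ is an out-neighbor of $w$, and $w$ has strictly larger out-degree than $j$. It follows that $w=\first A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(a)]
Let $\eps=\eps(F)$. For nonempty $A$, restrict $F$ to the profiles in which all voters outside $A$ abstain. By the Strong Pareto Principle this is a weakly Paretian lottery on the electorate $A$, and its defect is at most $\eps$. Let $c(A)\in A$ be the voter given by Theorem~\ref{thm:dictator}. Then $c$ is determined by the realization of $F$. For every pair $(x,y)$ and every pattern $u$ with support inside $A$,
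\begin{equation}\label{eq:follow}
\Pr[u_{c(A)}\ne0\text{ and }F_{xy}(u)\ne u_{c(A)}]\le2C\eps.
\end{equation}

Let $\emptyset\ne B\subseteq A$, and let $u$ have independent uniform signs on $B$ and vanish elsewhere. If $c$ violates $(A,B)$, then with probability $1/2$ the voters $c(A)$ and $c(B)$ have opposite signs, and $F_{xy}(u)$ disagrees with at least one of them. Applying~\eqref{eq:follow} to $A$ and to $B$ gives $\eta(c)\le8C\eps$.

Let $G$ be the serial dictatorship of the order in Lemma~\ref{lem:order}. On the zero pattern, both $F_{xy}$ and $G_{xy}$ return a tie. On any other pattern, \eqref{eq:follow} and the lemma, applied to its support, show that they differ with probability at most $2C\eps+24CN^2\eps$. Sum over the pairs of alternatives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(b)]
Let $t=\lceil4\log_2N\rceil$. For large $N$ there are sets $B_1,\dots,B_{N^2}\subseteq V$, each of size at least $N/3$, such that any $t$ voters lie together in fewer than $t$ of the sets. Indeed, for independent uniform subsets the first condition fails with probability at most $N^2e^{-N/18}$, and the second with probability at most $N^tN^{2t}2^{-t^2}\le N^{-t}$. Fix such sets.

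Draw $j\in[N^2]$ uniformly, and then a uniform ordered pair $(v,w)$ of distinct members of $B_j$. Let $\prec_1$ list first $V\setminus B_j$, then $v$, then $w$, and then the rest of $B_j$, using the numerical order within blocks. Let $\prec_2$ be the same order with $v$ and $w$ exchanged. Let $c(A)$ be the first member of $A$ under $\prec_1$ if $|A|\ge t$, and under $\prec_2$ otherwise.

A violation of $(A,B)$ requires that $|B|<t\le|A|$, that $c(A)\in B$, and that the two orders choose differently from $B$. This forces $c(A)=v$ and $v,w\in B$, and $c(A)=v$ forces $A\subseteq B_j$. Fewer than $t$ indices $j$ have this last property. Given $j$, the probability that $v,w\in B$ is at most $10t^2/N^2$ for large $N$. Hence $\eta(c)\le10t^3/N^4$.

Let $\lambda$ choose, with equal probabilities, either a uniform member of the list $B_1,\dots,B_{N^2}$ or a uniform two-element set. For large $N$ we always have $c(B_j)=v$ and $c(\{v,w\})=w$. No linear order makes both choices, and each of the two sets has $\lambda$-probability at least $1/(2N^2)$. Apply Lemma~\ref{lem:reduce} to $F=f^c$.
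\end{proof}

\section{The Number of Almost Transitive Lotteries}\label{sec:number}
Mossel and Tamuz used their characterization to count the transitive rules. Apart from its free pairs, such a rule is described by $O(N\log N)$ bits. We now show that once the defect may be $N^{-\alpha}$ with $\alpha<1/2$, there are doubly exponentially many essentially different lotteries.

\begin{theorem}\label{thm:shatter}
For every $\alpha\in(0,1/2)$ there is $\gamma>0$ such that, for all large $N$, there are $M\ge\exp(N^{2\gamma})$ profiles $\PP^1,\dots,\PP^M$ with the following property. For any strict rankings $\pi_1,\dots,\pi_M$, some neutral, strongly Paretian lottery $F$ satisfies $\eps(F)\le N^{-\alpha}$ and
\[
\Pr[F(\PP^j)=\pi_j]\ge1-N^{-\gamma}\qquad\text{for every }j.
\]
\end{theorem}

In each of these profiles one committee votes and everyone else abstains. A hidden member of the committee, its champion, is promoted whenever the committee is sufficiently well represented. The point of the construction is that a set which falls short of this threshold is very unlikely to contain the champion.

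\begin{proof}
Fix an integer $k$ with $(k-5)/(2k)>\alpha$. Let $t$ be the largest integer with $t^{2k^2}\le N$, and set
\[
q=t^k,\qquad X=[q]\times[q],\qquad M=2^{t^3}.
\]
Identify $q^{2k}$ of the voters with the tuples in $X^k$; the remaining voters have no entries. For $A\subseteq V$ let $Y(A)\subseteq X$ be the set of all entries of members of $A$.

\emph{The committees.} We claim that for large $N$ there are sets $T_1,\dots,T_M\subseteq X$ of size $q$ such that
\begin{enumerate}
\item[(i)] $|T_i\cap T_j|<t^3$ whenever $i\ne j$;
\item[(ii)] if $Y\subseteq X$ and $|Y|\le t^2q$, then $|Y\cap T_j|\ge t^3$ for fewer than $q^2$ indices $j$.
\end{enumerate}
Let the $T_j$ be the graphs of independent uniform functions $[q]\to[q]$. For fixed $Y$ with $|Y|\le t^2q$, the size $|Y\cap T_j|$ is a sum of independent indicators, and its mean is at most $t^2$. So, for $t\ge11$,
\[
\Pr[|Y\cap T_j|\ge t^3]\le\frac{(t^2)^{t^3}}{(t^3)!}\le(e/t)^{t^3}\le4^{-t^3}.
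\]
Thus (i) fails with probability at most $\binom M24^{-t^3}<1/2$, and (ii) fails with probability at most $2^{q^2}(M4^{-t^3})^{q^2}<1/2$. This proves the claim. Fix such sets.

The $j$th committee is $A_j=T_j^k$, a set of $q^k$ voters. Divide it into $m!$ parts, each of size at least $q^k/(2\,m!)$, one for each strict ranking. In the profile $\PP^j$ each part reports its ranking, and all other voters abstain.

\emph{The choice function.} Given $\pi_1,\dots,\pi_M$, draw each champion $z_j$ uniformly from the part of $A_j$ that reports $\pi_j$. Independently, mark each point of $X$ with probability $1/(tq)$. Call $j$ \emph{rich for $A$} if $|Y(A)\cap T_j|\ge t^3$, and let
\[
Z(A)=A\cap\{z_j: j\text{ is rich for }A\}.
\]
Let $c(A)$ be the least member of $A$ that has a marked entry. If there is none, let it be the least member of $Z(A)$. If that set is empty too, let it be the least member of $A$. Put $F=f^c$.

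We have $Y(A_j)=T_j$, so by (i) the only index rich for $A_j$ is $j$. With probability at least $1-1/t$ no point of $T_j$ is marked. In that case $c(A_j)=z_j$ and $F(\PP^j)=\pi_j$.

\emph{The defect.} Fix $\emptyset\ne B\subseteq A$. If $Y(A)$ has a marked point, then $(A,B)$ is not violated. So if $|Y(A)|>t^2q$, a violation has probability at most $e^{-t}$.

Suppose that $|Y(A)|\le t^2q$. We always have $Z(B)\subseteq Z(A)\cap B$, and the definition of $c$ shows that there is no violation when equality holds. A violation therefore requires an index $j$ that is rich for $A$, is not rich for $B$, and has $z_j\in B$. Richness involves no randomness, and by (ii) fewer than $q^2$ indices are rich for $A$. If $j$ is not rich for $B$, then $B\cap A_j\subseteq(Y(B)\cap T_j)^k$ has fewer than $t^{3k}=q^3$ members, so $\Pr[z_j\in B]\le2\,m!\,q^{3-k}$. Altogether,
\[
\eta(c)\le e^{-t}+2\,m!\,q^{5-k}=O\big(N^{-(k-5)/(2k)}\big).
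\]
By Lemma~\ref{lem:reduce}, $\eps(F)\le N^{-\alpha}$ for large $N$. Finally, take $\gamma=1/(3k^2)$. Then $t\ge N^\gamma$ and $M\ge\exp(N^{2\gamma})$ for large $N$.
\end{proof}

In this range the failure of stability can be seen in the distribution of the outcome at a single profile, with no reference to couplings. Let $\rho=2^{\lfloor m/2\rfloor}/m!$. This is at most $1/3$, and it tends to $0$ as $m$ grows.

\begin{corollary}\label{cor:far}
Let $\alpha\in(0,1/2)$ and $\beta>0$, and let $\gamma$ be as in Theorem~\ref{thm:shatter}. For large $N$, let $\mathcal G$ be the union of $\T$ with any family of at most $\exp(\exp(N^\gamma))$ further rules. Then there is a neutral, strongly Paretian lottery $F$ with $\eps(F)\le N^{-\alpha}$ such that, for every lottery $G$ over $\mathcal G$, some profile $\PP$ and strict ranking $\pi$ satisfy
\[
\Pr[F(\PP)=\pi]\ge1-\beta\qquad\text{and}\qquad\Pr[G(\PP)=\pi]\le\rho+\beta.
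\]
\end{corollary}
\begin{proof}
Choose $\pi_1,\dots,\pi_M$ independently and uniformly. To each $g\in\T$ assign a \emph{skeleton}, consisting of its free pairs and the chains of its other pairs, as in Lemma~\ref{lem:chains}. There are at most $(1+3(2N+1)^N)^{m^2}$ skeletons. At a given profile, at most $2^{\lfloor m/2\rfloor}$ strict rankings agree with all the chains of a given skeleton. By Hoeffding's inequality, the probability that $\pi_j$ is among these at $\PP^j$ for more than $(\rho+\beta)M$ indices $j$ is at most $e^{-2\beta^2M}$. The same bound holds for agreement with any one of the further rules, since $1/m!\le\rho$.

Since $M\ge\exp(N^{2\gamma})$, a union bound gives rankings such that every $g\in\mathcal G$ has $g(\PP^j)=\pi_j$ for at most $(\rho+\beta)M$ indices. Let $F$ be the lottery that Theorem~\ref{thm:shatter} provides for these rankings. For any lottery $G$ over $\mathcal G$, averaging over $j$ yields an index with $\Pr[G(\PP^j)=\pi_j]\le\rho+\beta$.
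\end{proof}

\begin{thebibliography}{99}

\bibitem{AF}
Y.~Alekseev and Y.~Filmus.
\newblock Approximate polymorphisms of predicates.
\newblock arXiv:2506.12155, 2025.

\bibitem{Arrow}
K.~Arrow.
\newblock A difficulty in the concept of social welfare.
\newblock {\em Journal of Political Economy}, 58:328--346, 1950.

\bibitem{BCHKS}
M.~Bellare, D.~Coppersmith, J.~H{\aa}stad, M.~Kiwi and M.~Sudan.
\newblock Linearity testing in characteristic two.
\newblock {\em IEEE Transactions on Information Theory}, 42:1781--1795, 1996.

\bibitem{BLR}
M.~Blum, M.~Luby and R.~Rubinfeld.
\newblock Self-testing/correcting with applications to numerical problems.
\newblock {\em Journal of Computer and System Sciences}, 47:549--595, 1993.

\bibitem{CFP}
X.~Chen, Y.~Fei and S.~Patel.
\newblock Distribution-free testing of decision lists with a sublinear number of queries.
\newblock arXiv:2404.11103, 2024.

\bibitem{Farah}
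I.~Farah.
\newblock Approximate homomorphisms.
\newblock {\em Combinatorica}, 18:335--348, 1998.

\bibitem{Kalai}
G.~Kalai.
\newblock A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem.
\newblock {\em Advances in Applied Mathematics}, 29:412--426, 2002.

\bibitem{Keller}
N.~Keller.
\newblock A tight quantitative version of Arrow's impossibility theorem.
\newblock {\em Journal of the European Mathematical Society}, 14:1331--1355, 2012.

\bibitem{Mossel}
E.~Mossel.
\newblock A quantitative Arrow theorem.
\newblock {\em Probability Theory and Related Fields}, 154:49--88, 2012.

\bibitem{MT}
E.~Mossel and O.~Tamuz.
\newblock Complete characterization of functions satisfying the conditions of Arrow's theorem.
\newblock arXiv:0910.2465, 2009.

\bibitem{Wilson}
R.~Wilson.
\newblock Social choice theory without the Pareto principle.
\newblock {\em Journal of Economic Theory}, 5:478--486, 1972.

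\end{thebibliography}

\end{document}
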